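\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Threshold Theorem for Computational
Investment in Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Dhamal et al.\ study a stochastic game in which players race to solve a
problem while arriving and departing at exogenous rates. Costs and
solving rates are linear in the invested power, each player's power is
bounded, and a positive fixed power is always present. Their main theorem
says that a player's equilibrium investment is maximal if its cost
parameter is below a threshold, and zero if it is above. We prove this
theorem in full by comparing sample paths. A player's utility is a
constant multiple of its probability of winning, and more power can only
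make it finish sooner. The proof needs no matrix inversion, Bellman
optimality equation or differentiation, and it identifies all Markov
perfect equilibria. For completeness, we also derive the equilibrium of
their second scenario, where a reward stream is shared proportionally,
costs are positive and power is uncapped. That part rests on a classical
argument from contest theory.
\end{abstract}}

\maketitle

\section{Introduction}

\IEEEPARstart{M}{any} distributed computing systems run on power supplied
by self-interested participants. In blockchain mining, the first
participant to solve a problem collects a reward. In volunteer computing,
a center may divide a stream of rewards among those who are contributing.
In both settings power is costly, and a participant must choose its
investment knowing that its competitors will come and go.

Dhamal, Ben-Ameur, Chahed, Altman, Sunny and Poojary~\cite{source} model
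these settings as Scenarios 1 and 2 of a stochastic game. Their main
result, which we call the \emph{threshold theorem}
\cite[Proposition~2]{source}, concerns Scenario 1. Let the reward be $r$,
and let each unit of power solve the problem at rate $\gamma$ and cost
player $i$ an amount $c_i$ per unit time. Suppose that powers are bounded,
that arrivals and departures are exogenous, and that some fixed power is
always present. Then, whatever policies the others use, player $i$ should
invest all its power if $\gamma r>c_i$, and none if $\gamma r<c_i$.

This paper gives a short proof of that theorem, based on the identity
\[
\text{utility of } i=\Big(r-\frac{c_i}{\gamma}\Big)\,
\E\big[1-e^{-\gamma X_i}\big].
\]
Here $X_i$ is the amount of computation that the policy of $i$ schedules
before some rival finishes. The first factor supplies the threshold, and
the second grows with the invested power. Section~\ref{sec:one} contains
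the proof. Section~\ref{sec:two} treats Scenario 2, so that both
equilibrium results of~\cite{source} are covered.

\subsection{Preliminaries}

\noindent\textbf{Markov Perfect Equilibrium (MPE).}
In a stochastic game~\cite{shapley}, a \emph{policy} of a player assigns
an action to each state. A policy is a \emph{best response} to the
policies of the others if it maximizes the player's expected utility from
every initial state. An MPE~\cite{maskin} is a profile of mutual best
responses.

\smallskip
\noindent\textbf{Exponential Variables.}
If $\xi$ is exponential with rate $\gamma$ and $a\ge0$, then
\begin{equation}\label{eq:exp}
\begin{split}
\Pr(\xi\le a)&=1-e^{-\gamma a},\\
\E[\min\{\xi,a\}]&=\int_0^a e^{-\gamma w}\,dw
=\frac{1-e^{-\gamma a}}{\gamma}.
\end{split}
\end{equation}

\subsection{Related Work}

Dhamal et al.~\cite{source} reach the threshold theorem in four steps.
They express the utilities through the inverse of a matrix indexed by all
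sets of players (their Proposition~1). They bound the utilities by a norm
estimate involving this inverse (Lemma~1). They differentiate the Bellman
expression of a single state (Lemma~2), and then rearrange the derivative
until the bound determines its sign. A fixed-point theorem for the Bellman
operator justifies optimizing one state at a time. The proof below
compares entire policies directly, and replaces all of these steps
by~\eqref{eq:exp} and the monotonicity of an integral.

The two scenarios later appeared in separate journal
articles~\cite{jpdc,aor}, of which we have seen only the abstracts. Our
comparison is therefore with the proof in~\cite{source}; we know of no
simpler earlier proof of the threshold theorem. Lajeunesse and
Scolnik~\cite{lajeunesse} build on Scenario 2 and follow the method
of~\cite{source}.

The tools we use are standard. Reinganum~\cite{reinganum} models a patent
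race in which the knowledge needed for success is exponentially
distributed. Sellke~\cite{sellke} constructs an epidemic process from
exponential thresholds drawn in advance. Grunspan and
P\'erez-Marco~\cite{grunspan} bound a miner's expected revenue in terms of
its expected mining time by a martingale argument. Closest to our identity
is the work of Kim and Seo~\cite{kim}, who consider a fixed set of miners
and a reward that grows with time. They write a miner's profit as an
integral involving cumulative hash counts, and analyze it by the maximum
principle. For a constant reward, their integral is a constant multiple of
the winning probability. Our contribution is to combine this factorization
with a coupling under which the changing set of players needs no analysis.

Within a single state, Scenario 2 is a lottery contest of the kind solved
by Hillman and Riley~\cite{hillman}. We handle it by the share-function
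method of Cornes and Hartley~\cite{cornes}, in the form used for mining by
Arnosti and Weinberg~\cite{arnosti}, and claim no novelty for that
calculation.

\section{The Model}

We recall the model of~\cite{source}. Table~\ref{tab:notation} collects
the notation.

\smallskip
\noindent\textbf{Players and States.}
There is a finite set $\mathcal U$ of strategic players, and the state is
the set $S\subseteq\mathcal U$ of those present. An absent player $j$
arrives at rate $\lambda_j\ge0$, and a present one departs at rate
$\mu_j\ge0$. Let $S_t$ be the state at time $t$. The rates do not depend
on the investments, so we may let the Markov chain $(S_t)_{t\ge0}$ run
forever, even after the game has ended. It stays in its initial state for
a positive time almost surely.

\smallskip
\noindent\textbf{Policies.}
Player $i$ invests power $x_i^{(S)}\ge0$ in state $S$, with $x_i^{(S)}=0$
if $i\notin S$. It pays $c_ix_i^{(S)}$ per unit time until the game ends,
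where $c_i\ge0$. One further player $k\notin\mathcal U$ is not strategic
and invests $x_k^{(S)}=\ell>0$ in every state. The total power is
\[
\psi^{(S)}=\ell+\sum_{j\in S}x_j^{(S)}.
\]
The utility $R_i^{(S,\mathbf x)}$ is the expected reward of $i$ minus its
expected cost, under the policy profile $\mathbf x$ and with $S_0=S$.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|c|l|}
\hline
$r$ & reward parameter, $r>0$\\ \hline
$c_i$ & cost to player $i$ per unit of power and time\\ \hline
$\ell$ & power of the fixed player $k$\\ \hline
$S_t$ & strategic players present at time $t$\\ \hline
$x_i^{(S)}$, $\psi^{(S)}$ & power of $i$, and total power, in state $S$\\ \hline
$R_i^{(S,\mathbf x)}$ & utility of $i$ from state $S$ under profile $\mathbf x$\\ \hline
$\overline x_i$ & maximal power of $i$ (Scenario 1)\\ \hline
$\gamma$ & solving rate per unit of power (Scenario 1)\\ \hline
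$\beta$ & rate at which the run ends (Scenario 2)\\ \hline
\end{tabular}
\end{table}

\subsection{Scenario 1: Model}

Investments satisfy $x_i^{(S)}\le\overline x_i<\infty$. In state $S$, each
player $j\in S\cup\{k\}$ solves the problem at rate $\gamma x_j^{(S)}$,
independently of the others, where $\gamma>0$. The first solver receives
$r$, and the game ends.

\subsection{Scenario 2: Model}

Investments are uncapped and every $c_i$ is positive. The game ends at
rate $\beta>0$, regardless of the investments. Until then, a reward of
$r\beta$ per unit time is shared in proportion to power. So the profit
rate of $i$ in state $S$ is
\[
u_i^{(S)}=r\beta\,\frac{x_i^{(S)}}{\psi^{(S)}}-c_ix_i^{(S)}.
\]

\subsection*{Agreement with the Recursive Utility}

Dhamal et al.\ work with a recursion for the utilities. Our proofs do not
use it, but we check that it describes the same quantities. Let
$q(S,S')$ be the rate at which $(S_t)$ jumps from $S$ to $S'\ne S$. Let
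$\Gamma^{(S)}>0$ be the rate at which the game ends, namely
$\gamma\psi^{(S)}$ or $\beta$, and put
$D^{(S)}=\Gamma^{(S)}+\sum_{S'\ne S}q(S,S')$. The game has finite expected
duration, so the utilities are finite. Conditioning on the first event
gives
\begin{equation}\label{eq:rec}
\begin{split}
D^{(S)}R_i^{(S,\mathbf x)}
={}&\Big(\frac{r\Gamma^{(S)}}{\psi^{(S)}}-c_i\Big)x_i^{(S)}\\
&+\sum_{S'\ne S}q(S,S')R_i^{(S',\mathbf x)},
\end{split}
\end{equation}
which is Equation~(1) of~\cite{source}. There is no other solution.
Indeed, if $M$ is the largest absolute difference between two solutions
and is attained at $S$, then $D^{(S)}M\le(D^{(S)}-\Gamma^{(S)})M$, so
$M=0$.

\section{Scenario 1: Analysis of MPE}\label{sec:one}

We draw in advance the amount of work that each player will need. Let
$\xi_j$, $j\in\mathcal U\cup\{k\}$, be exponential variables with rate
$\gamma$, independent of each other and of $(S_t)$. Define the work done
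by $j$ up to time $t$, and its finishing time, by
\[
H_j(t)=\int_0^t x_j^{(S_\tau)}\,d\tau,\qquad
T_j=\inf\{t:H_j(t)\ge\xi_j\},
\]
with $\inf\emptyset=\infty$. Given the path $(S_t)$, the times $T_j$ are
independent, and $T_j>t$ has probability $e^{-\gamma H_j(t)}$. Thus $j$
finishes at rate $\gamma x_j^{(S_t)}$, and stopping at $\min_jT_j$ gives
the game of Scenario 1. We use the same $(S_t)$ and $(\xi_j)$ for all
policy profiles.

For a strategic player $i$, let
\[
T_{-i}=\min_{j\ne i}T_j,\qquad
X_i=\int_0^{T_{-i}}x_i^{(S_t)}\,dt,
\]
where the minimum includes $k$. Almost surely,
$0<T_{-i}\le\xi_k/\ell<\infty$. Note that \emph{$T_{-i}$ involves neither
$\xi_i$ nor the policy of $i$}.

\begin{lemma}\label{lem:identity}
In Scenario 1, for every profile $\mathbf x$ and initial state $S$,
\[
R_i^{(S,\mathbf x)}=\Big(r-\frac{c_i}{\gamma}\Big)\,
\E\big[1-e^{-\gamma X_i}\big].
\]
\end{lemma}

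\begin{proof}
If $\xi_i<X_i$, player $i$ wins after doing work $\xi_i$. If $\xi_i>X_i$,
it loses after doing work $X_i$. Since $\xi_i$ is independent of $X_i$,
equality has probability zero. So the payoff of $i$ is almost surely
\[
r\,\mathbf 1\{\xi_i\le X_i\}-c_i\min\{\xi_i,X_i\}.
\]
Condition on $X_i$ and apply~\eqref{eq:exp} with $a=X_i$.
\end{proof}

\begin{proposition}[Threshold theorem]\label{prop:one}
In Scenario 1, fix any policies of the players other than $i$. A policy of
$i$ is a best response if and only if, in every state $S\ni i$, it invests
\[
x_i^{(S)}=
\begin{cases}
\overline x_i&\text{if }\gamma r>c_i,\\
0&\text{if }\gamma r<c_i,\\
\text{any value in }[0,\overline x_i]&\text{if }\gamma r=c_i.
\end{cases}
\]
Hence these policies are dominant, and the MPE are exactly the profiles in
which every player follows this rule.
\end{proposition}

\begin{proof}
Changing the policy of $i$ changes neither $(S_t)$ nor $T_{-i}$. So on
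every sample path, the integral $X_i$ is maximized by investing
$\overline x_i$ whenever present, and minimized by never investing. If a
policy differs from one of these two in a state $S$, then the
corresponding comparison is almost surely strict when $S_0=S$, because the
chain spends a positive time in $S$ before $T_{-i}$.

The function $1-e^{-\gamma X}$ is strictly increasing in $X$. By
Lemma~\ref{lem:identity}, full investment is therefore the only best
response if $\gamma r>c_i$, and zero investment is the only one if
$\gamma r<c_i$. If $\gamma r=c_i$, every policy has utility $0$.
\end{proof}

The proof shows why the equilibrium policies ignore the state and the
arrival and departure rates. The rivals only set a deadline $T_{-i}$,
which player $i$ cannot move. Whatever the distribution of that deadline,
each unit of winning probability earns $r$ and costs $c_i/\gamma$ in
expectation.

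The two lemmas of~\cite{source} now follow as by-products. Their bound on
the utility holds because $0\le\E[1-e^{-\gamma X_i}]<1$, and their
monotonicity statement holds because $X_i$ is nondecreasing in each
$x_i^{(S)}$. As a check, suppose that nobody arrives or departs. Then
$T_{-i}$ is exponential with rate $\gamma(\psi^{(S)}-x_i^{(S)})$, and
Lemma~\ref{lem:identity} gives the familiar value
$(r-c_i/\gamma)\,x_i^{(S)}/\psi^{(S)}$.

Proposition~\ref{prop:one} also covers two variants mentioned
in~\cite{source}. Sharing $r$ in proportion to power at the moment of
solution leaves~\eqref{eq:rec} unchanged. Discounting at rate $\delta>0$
adds $\delta$ to $D^{(S)}$, which has the same effect on~\eqref{eq:rec} as
replacing $\ell$ by $\ell+\delta/\gamma$.

\section{Scenario 2: Analysis of MPE}\label{sec:two}

The following is Proposition~3 of~\cite{source}, with existence,
uniqueness and the construction of the set of investors made explicit.

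\begin{proposition}\label{prop:two}
Scenario 2 has exactly one MPE. In it, a player $i\in S$ invests
\begin{equation}\label{eq:x}
x_i^{(S)}=\max\Big\{\psi^{(S)}\Big(1-\frac{c_i\psi^{(S)}}{r\beta}\Big),
\,0\Big\}.
\end{equation}
Let $\hat S=\{j\in S:c_j<r\beta/\psi^{(S)}\}$ and
$C=\sum_{j\in\hat S}c_j$. If $\hat S$ is empty, then $\psi^{(S)}=\ell$.
Otherwise,
\begin{equation}\label{eq:psi}
\psi^{(S)}=r\beta\,
\frac{|\hat S|-1+\sqrt{(|\hat S|-1)^2+\frac{4\ell C}{r\beta}}}{2C}.
\end{equation}
If $S$ is listed in nondecreasing order of cost, then $\hat S$ is the
maximal initial segment whose members all satisfy $c_j<r\beta/\psi$, where
$\psi$ is computed from that segment by~\eqref{eq:psi}.
\end{proposition}

\begin{proof}
Let $\nu(S,S')\ge0$ be the expected time spent in $S'$ before the game
ends, starting from $S$. It is finite and does not depend on the policies,
and $\nu(S,S)>0$. Since
\[
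R_i^{(S,\mathbf x)}=\sum_{S'}\nu(S,S')\,u_i^{(S')},
\]
a policy is a best response if and only if it maximizes $u_i^{(S)}$ in
each state separately.

Fix $S$ and drop the superscripts. The power $\psi-x_i\ge\ell$ of the
other players does not vary with $x_i$, so
\[
\frac{\partial u_i}{\partial x_i}
=\frac{r\beta(\psi-x_i)}{\psi^2}-c_i
=\frac{r\beta}{\psi^2}
\Big[\psi\Big(1-\frac{c_i\psi}{r\beta}\Big)-x_i\Big]
\]
is decreasing in $x_i$. Hence $x_i\ge0$ is optimal exactly when the
bracket vanishes, or when $x_i=0$ and the bracket is negative. This is
condition~\eqref{eq:x}. For a number $\psi>0$, the
investments~\eqref{eq:x} and $\ell$ add up to $\psi$ if and only if
\[
F(\psi):=\frac{\ell}{\psi}
+\sum_{j\in S}\max\Big\{1-\frac{c_j\psi}{r\beta},\,0\Big\}=1.
\]
On $(0,\infty)$, the function $F$ is continuous and strictly decreasing
from $\infty$ to $0$. So this equation has exactly one root, and the game
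has exactly one MPE. At the root, the equation reads
\[
\frac{C}{r\beta}\,\psi^2-(|\hat S|-1)\,\psi-\ell=0,
\]
which gives $\psi=\ell$ if $\hat S$ is empty, and~\eqref{eq:psi}
otherwise.

Finally, label the players of $S$ so that $c_1\le c_2\le\cdots$. The value
$\psi_m$ of~\eqref{eq:psi} for the segment $\{1,\dots,m\}$ satisfies
$F_m(\psi_m)=1$, where
\[
F_m(z)=\frac{\ell}{z}+\sum_{j\le m}\Big(1-\frac{c_jz}{r\beta}\Big).
\]
Both $F_m$ and $F$ are strictly decreasing, and they agree at
$z=r\beta/c_m$. Therefore
\[
c_m<\frac{r\beta}{\psi_m}
\iff F\Big(\frac{r\beta}{c_m}\Big)<1
\iff m\in\hat S.
\]
So a segment satisfies its constraints exactly when it is contained in
$\hat S$, which is itself an initial segment.
\end{proof}

The same proof applies to the variant in~\cite{source} where $\beta$ is
replaced by a state-dependent rate $f(S)>0$, since $\nu$ remains
independent of the policies.

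\section{Future Work}

Dhamal et al.\ ask what happens when the solving rate is not linear in the
invested power. As long as each player's rate is an increasing function of
its own power alone, the coupling of Section~\ref{sec:one} still orders
the winning probabilities. However, the expected cost need no longer be
proportional to the winning probability, so a further argument is needed.
Another direction is to let arrivals and departures respond to the
investments, in which case a player could influence its own deadline.

\end{document}
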